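\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Ambiguity of the neutral time scale\\ of three or more misaligned data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $k$ functional data sets are time-warped copies of one mean function, the time scale is often fixed by requiring the warping functions to average to the identity. For $k=2$, Bhaumik and Sengupta showed that such a neutral time scale may not exist, but is unique when it does. We show that uniqueness fails for every $k\ge3$. Two neutral time scales of the same data can disagree on the date of an event by any fraction of the time span below $1-2/k$, and never by more. For random warps whose expectation is the identity, two distinct time scales can be confounded if and only if they cross. The failure occurs for smooth warps arbitrarily close to the identity, and for every smooth symmetric substitute for the mean. A weighted mean avoids it exactly when one data set has at least half of the weight. We also compute the worst-case failure of existence for every symmetric, monotone and translation equivariant averaging rule. It is zero only for the order statistics.
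\end{abstract}

\section{Introduction}\label{sec:intro}

The Antarctic ice cores from Vostok and EPICA Dome C record one history of atmospheric carbon dioxide on two imperfectly dated time scales \citep{Petit,Luthi}. Such records can be aligned by many methods, including landmark registration \citep{KG}, dynamic time warping \citep{WG}, self-modelling registration \citep{GG} and kernel matching \citep{BSS}. Alignment tells us which points of the records belong to the same event, but it does not give that event a date. For this one needs a convention, and the usual one is that the dating errors cancel on average. We ask whether this convention determines the date.

Let $\G$ be the class of continuous and strictly increasing maps of $[0,1]$ onto itself, and let $\id$ be the identity map. Consider $k$ data sets following the model
\begin{equation}\label{eq:model}
y_{jl}=\mu(g_j(t_{jl}))+e_{jl},\qquad l=1,\ldots,n_j,\quad j=1,\ldots,k,
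\end{equation}
where $g=(g_1,\ldots,g_k)\in\G^k$, the $e_{jl}$ are errors, and the mean function $\mu$ is continuous and not constant on any interval. For $\psi\in\G$, the parameters $(\mu,g)$ and $(\mu\circ\psi^{-1},\psi\circ g)$ produce the same data, composition being taken componentwise. The curves $\mu\circ g_j$ leave no other freedom. Indeed, if $\mu\circ T=\mu$ with $T\in\G$, iteration of $T$ shows that $\mu$ is constant on each component of $\{t:T(t)\ne t\}$, so that $T=\id$.

Two constraints are in use for removing $\psi$, namely
\begin{equation}\label{eq:forward}
\frac1k\sum_{j=1}^k g_j=\id
\end{equation}
and
\begin{equation}\label{eq:inverse}
\frac1k\sum_{j=1}^k g_j^{-1}=\id .
\end{equation}
For random warps, the averages are replaced by expectations. The second constraint is well understood. If $h\in\G^k$ is any alignment of the data sets, then $g=\phi\circ h$ satisfies \eqref{eq:inverse} if and only if
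\begin{equation}\label{eq:structural}
\phi=\frac1k\sum_{j=1}^k h_j^{-1},
\end{equation}
because $g_j^{-1}=h_j^{-1}\circ\phi^{-1}$. This is the time scale of the structural mean \citep{KG,DLM}. Under the random version of \eqref{eq:inverse}, \citet{CP} proved identifiability when the amplitude variation has rank one, and gave counterexamples for higher ranks. \citet{FH} extended the positive result to allow vertical shifts. They point out that the proof depends on centring the inverse warps, whereas their own fitted model centres the warps themselves, as do the models of \citet{BL} and \citet{TI}.

The closest work on \eqref{eq:forward} is that of \citet{BS}, who treat $k=2$. They prove that at most one time scale satisfies the constraint, and give a piecewise linear misalignment for which there is none. (Their remark that \eqref{eq:inverse} has the same defect is contradicted by \eqref{eq:structural}.) We are not aware of a study of uniqueness for $k\ge3$. In the language of functional equations \citep{KCG}, the question is whether Jensen's equation, restricted to an increasing curve joining opposite corners of the unit cube, has an increasing solution that is not affine. \citet{Shalit} found nonlinear solutions of a related restricted Cauchy equation, whose two inner maps cover different halves of the interval.

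We show in Section~\ref{sec:ambiguity} that \eqref{eq:forward} does not identify $\mu$ for any $k\ge3$, even though the model has no amplitude variation, and we find the exact extent of the ambiguity. Section~\ref{sec:small} deals with small distortions and with other means. In Section~\ref{sec:practical} we examine the stability of the constraint and determine which averaging rules always give a time scale. Section~\ref{sec:remarks} has some concluding remarks, and the proofs are in the Appendix.

\section{Ambiguity under the Constraint of Symmetry}\label{sec:ambiguity}

Let $\|\cdot\|$ denote the supremum norm. We call a member of $\G$ \emph{smooth} if it is infinitely differentiable on $[0,1]$ with positive derivative. For $h\in\G^k$, write
$$P_hf=\frac1k\sum_{j=1}^k f\circ h_j .$$
A \emph{neutral time scale} for $h$ is a function $\phi\in\G$ with $P_h\phi=\id$. We call $g\in\G^k$ \emph{centred} if it satisfies \eqref{eq:forward}. If $g$ and $\psi\circ g$ are both centred, the data admit two neutral time scales, and an event dated $x$ in one is dated $\psi(x)$ in the other. Our first theorem says how far apart these dates can be.

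\begin{theorem}\label{thm:main}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If $g\in\G^k$, $\psi\in\G$, and both $g$ and $\psi\circ g$ are centred, then
$$\|\psi-\id\|\le 1-\frac2k .$$
\item[(b)] If $0<A<1-2/k$, there are smooth $g_1,\ldots,g_k$ and $\psi$ such that $g$ and $\psi\circ g$ are centred and $\|\psi-\id\|=A$.
\end{enumerate}
\end{theorem}

For $k=2$, part (a) is the uniqueness theorem of \citet{BS} for records on a common interval. With three records, the ambiguity can approach one third of the time span. The mean functions $\id$ and $\psi^{-1}$ in part (b) are at distance $A$ and give the same distribution to the data. Hence, under \eqref{eq:model} and \eqref{eq:forward}, every estimator $\hat\mu$ has worst-case risk $E\|\hat\mu-\mu\|$ at least $\frac12-\frac1k$ over smooth $\mu,g_1,\ldots,g_k\in\G$, whatever the sample sizes.

Choosing one of the $k$ warps in part (b) at random shows that the identifiability theorems of \citet{CP} and \citet{FH} become false when the warps are centred in place of their inverses. The next theorem describes all the ambiguities of the random version.

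\begin{theorem}\label{thm:random}
Let $\psi\in\G$ and $\psi\ne\id$. There is a random element $g$ of $\G$ with
$$E\,g(t)=E\,\psi(g(t))=t\qquad\text{for all }t\in[0,1]$$
if and only if $\psi-\id$ takes both positive and negative values.
\end{theorem}

These $\psi$ form an open and dense subset of $\G$. Thus, when the distribution of the warps is unrestricted, the only changes of time scale that $E\,g=\id$ is sure to exclude are those that move dates in one direction only.

\section{Small distortion results}\label{sec:small}

The examples behind Theorem~\ref{thm:main} involve large distortions. To study small ones, let $\|f\|_r=\max_{0\le m\le r}\|f^{(m)}\|$ for an integer $r\ge0$, and for $r\ge1$ let
$$\G_{r,\eps}=\{g\in\G\cap C^r[0,1]:\ \|g-\id\|_r\le\eps\}.$$

\subsection{Weighted and nonlinear means}

Records of unequal quality may be given unequal weights. Let $k\ge2$, let $w_1\ge\cdots\ge w_k>0$ have sum 1, and consider the equation
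\begin{equation}\label{eq:weighted}
\sum_{j=1}^k w_j\,\phi\circ h_j=\id,\qquad \phi\in\G .
\end{equation}
Its behaviour changes at $w_1=1/2$.

\begin{theorem}\label{thm:weights}
Let $r\ge1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] If $w_1\ge1/2$, then \eqref{eq:weighted} has at most one solution for every $h\in\G^k$.
\item[(b)] If $w_1<1/2$, there are real analytic $h_1,\ldots,h_k\in\G_{r,\delta}$ for which it has a continuum of smooth solutions.
\item[(c)] If $w_1>1/2$, it has a solution whenever the $h_j$ are continuously differentiable and $\max_j\|h_j'-1\|<2w_1-1$.
\item[(d)] If $w_1\le1/2$, there are real analytic $h_1,\ldots,h_k\in\G_{r,\delta}$ for which it has no solution.
\end{enumerate}
\end{theorem}

Thus all small misalignments have exactly one weighted neutral time scale if and only if one record outweighs all the others together. The case of \citet{BS} lies on the boundary $w_1=1/2$, where uniqueness holds and existence fails.

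The next theorem shows that a smooth nonlinear mean cannot restore uniqueness if it treats the records alike.

\begin{theorem}\label{thm:smoothrule}
Let $k\ge3$. Suppose $M$ is symmetric and infinitely differentiable in a neighbourhood of $\{(t,\ldots,t):0\le t\le1\}$ in $\R^k$, and $M(t,\ldots,t)=t$. For every $r\ge1$ and $\delta>0$, there are smooth $g_1,\ldots,g_k,\psi\in\G_{r,\delta}$ with $\psi\ne\id$ and
$$M(g_1,\ldots,g_k)=M(\psi\circ g_1,\ldots,\psi\circ g_k)=\id .$$
\end{theorem}

\subsection{Size of the two failures}

We now return to equal weights. Let $A_r(\eps)$ be the supremum of $\|\psi-\id\|$ over all $\psi\in\G$ and $g$ such that $g$ and $\psi\circ g$ are centred members of $\G_{r,\eps}^k$. This measures the failure of uniqueness. The failure of existence is measured by
$$D_r(\eps)=\sup_{h\in\G_{r,\eps}^k}\ \inf_{\phi\in\G}\|P_h\phi-\id\| .$$

\begin{theorem}\label{thm:rate}
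For $k\ge3$ and $r\ge1$, there are positive constants $c$ and $C$, depending only on $k$ and $r$, such that $A_r(\eps)$ and $D_r(\eps)$ both lie between $c\,\eps^{r+1}$ and $C\eps^{r+1}$ for all sufficiently small $\eps$.
\end{theorem}

Both failures are therefore minor if the warps are known to be small together with several derivatives. This is consistent with the good performance of the constraint in the simulations of \citet{FH}.

\section{Some practical issues}\label{sec:practical}

\subsection{Stability of the constraint}

In practice, warps are often taken to be splines. If $g_1$ and $\psi\circ g_1$ are splines, then $\psi-\id$ changes sign only finitely often. The next theorem shows that this restores uniqueness, and gives the exact condition number. Put
$$K_n=k\sum_{m=0}^n(k-1)^m,\qquad n\ge0 .$$

\begin{theorem}\label{thm:condition}
Let $k\ge2$, let $g\in\G^k$ be centred, and let $\psi\in\G$ and $\eta=\|P_g\psi-\id\|$.
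\begin{enumerate}
\item[(a)] If $\psi-\id$ has at most $2n+1$ sign changes, then $\|\psi-\id\|\le K_n\eta$. Equality holds, with $\eta>0$, for some smooth $g_1,\ldots,g_k$ and $\psi$. For $k\ge3$ these can be chosen so that $\|\psi-\id\|=1-2/k$.
\item[(b)] If $k=2$, then $\|\psi-\id\|\le\sqrt{2\eta}$, whatever the number of sign changes.
\end{enumerate}
\end{theorem}

The condition number grows linearly in $n$ for two records, and exponentially for three or more. For example, $K_4=73{,}810$ when $k=10$. Over a span of 400,000 years, a time scale can then violate the constraint by less than five years and still differ from an exactly neutral one by 320,000 years.

Our examples so far are specially constructed. The next theorem shows that severe instability also occurs for typical small warps. Its proof adapts the construction of approximate null vectors that goes back to \citet{Hormander}; see also \citet{Zworski}.

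\begin{theorem}\label{thm:typical}
Let $k\ge3$, and let $u_1,\ldots,u_k\in C^\infty[0,1]$ vanish at $0$ and $1$ and have sum zero. Suppose the following assumptions hold at some $t_0\in(0,1)$.
\begin{description}
\item[A1] The numbers $u_1(t_0),\ldots,u_{k-1}(t_0)$ are linearly independent over the rationals.
\item[A2] The vectors $(u_j(t_0))_j$ and $(u_j'(t_0))_j$ are linearly independent in $\R^k$.
\end{description}
Let $g_j=\id+\eps u_j$. For every $N$ there are $c,C>0$ such that, for all sufficiently small $\eps>0$, some smooth $\psi\in\G$ satisfies
$$\tfrac12\le\psi'\le\tfrac32,\qquad \|\psi-\id\|\ge c\,\eps,\qquad \|P_g\psi-\id\|\le C\eps^N .$$
\end{theorem}

Assumptions A1 and A2 hold almost surely if the $u_j$ are random and $(u_j(t_0),u_j'(t_0))_{j<k}$ has a density. For such warps, a change of time scale of the same order as the dating errors can leave the constraint intact up to any given power of $\eps$. By Theorem~\ref{thm:condition}(b), this cannot happen for two records.

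\subsection{Choice of the averaging rule}

Call $M:\R^k\to\R$ an \emph{averaging rule} if it is symmetric, is non-decreasing in each argument, and satisfies $M(0,\ldots,0)=0$ and $M(x_1+c,\ldots,x_k+c)=M(x_1,\ldots,x_k)+c$. The mean, the median, trimmed means and the Hodges--Lehmann estimator are examples. The worst violation of neutrality that has to be accepted with $M$ is
$$D(M)=\sup_{h\in\G^k}\ \inf_{\phi\in\G}\|M(\phi\circ h_1,\ldots,\phi\circ h_k)-\id\| .$$
Let $h_{(1)}\le\cdots\le h_{(k)}$ be the pointwise order statistics of the $h_j$. They belong to $\G$.

\begin{theorem}\label{thm:rule}
Let $k\ge2$ and let $M$ be an averaging rule.
\begin{enumerate}
\item[(a)] We have
$$D(M)=\min_{0=a_0\le a_1\le\cdots\le a_k=1}\max\{M(a_0,\ldots,a_{k-1}),\ 1-M(a_1,\ldots,a_k)\}.$$
If $a$ is a minimizer, then for every $h$ the violation is at most $D(M)$ for $\phi=\sum_j(a_j-a_{j-1})h_{(j)}^{-1}$.
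\item[(b)] $D(M)=0$ if and only if $M$ coincides on $[0,1]^k$ with an order statistic. In that case $M(\phi\circ h)=\id$ has exactly one solution for every $h$.
\item[(c)] For the mean, $D(M)=(k-1)/(2k)$, and the time scale \eqref{eq:structural} achieves this bound.
\item[(d)] If $k$ is even and $M(-x)=-M(x)$, then $D(M)\ge1/4$.
\end{enumerate}
\end{theorem}

The condition $M(-x)=-M(x)$ says that it does not matter whether time is counted forwards or in years before the present. Among such rules, the median of an odd number of records is the only one that always provides a time scale. It is known that the order statistics are the only continuous symmetric means that commute with all increasing changes of scale \citep{Ovchinnikov,Marichal}. Part (b) assumes no such commutation. For averaging rules, approximate solvability of the constraint already forces it.

\section{Concluding remarks}\label{sec:remarks}

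For the arithmetic mean, uniqueness of the neutral time scale is special to a pair of data sets, and the worst-case ambiguity grows with every record added. A symmetric convention that always works is available: one can centre the inverse warps, or use the median when $k$ is odd. By Theorem~\ref{thm:rule}(c), the first choice is also a minimax approximation to the constraint \eqref{eq:forward}.

Our results concern the constraint by itself. A parametric model for the warps may still be identifiable because of its other assumptions. We have not determined whether the exact ambiguity of Theorem~\ref{thm:main}, as opposed to the approximate ambiguity of Theorem~\ref{thm:typical}, can persist on an open set of smooth centred warps.

\appendix
\section{Appendix: Proofs of theoretical results}

Throughout, $\ii$ is the imaginary unit, and $C$ denotes constants that do not depend on $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
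Let $q=1/(k-1)$ and $f=\psi-\id$. For part (a), suppose $|f(x_0)|=\|f\|>0$. Repeated use of Lemma~\ref{lem:alternate}(a), proved below, with $\eta=0$ gives points $\cdots<x_{-1}<x_0<x_1<\cdots$ at which $f$ alternates in sign and $|f(x_n)|\ge q^{|n|}\|f\|$. By part (b) of that lemma,
$$\|f\|\sum_{n\in\Z}q^{|n|}\le1 .$$
For $k=2$ this is impossible. For $k\ge3$ the sum is $k/(k-2)$, which gives the bound.

For part (b), apply Lemma~\ref{lem:build} below to $a_n=A(-q)^{|n|}$. Here $\sum|a_n|=Ak/(k-2)<1$, and $a_n+(k-1)a_{n+1}=0$ for $n\ge0$.
\end{proof}

\begin{lemma}\label{lem:alternate}
Let $g\in\G^k$ be centred, $\psi\in\G$, $f=\psi-\id$ and $\eta=\|P_g\psi-\id\|=\|P_gf\|$.
\begin{enumerate}
\item[(a)] If $|f(x)|>k\eta$, then on each side of $x$ there is a point $x'$ with $f(x)f(x')<0$ and $|f(x')|\ge(|f(x)|-k\eta)/(k-1)$.
\item[(b)] If $f$ has non-zero values of alternating sign at $x_1<\cdots<x_m$, then $\sum_n|f(x_n)|\le1$.
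\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $f(x)>0$; the other case is symmetric. Since $\min_jg_j\in\G$, there is a $t$ with $\min_jg_j(t)=x$. One of the numbers $f(g_j(t))$ is $f(x)$, and the other $k-1$ have sum at most $k\eta-f(x)<0$. The smallest of them gives a point $x'>x$ as required. Using $\max_jg_j$ gives a point $x'<x$. This proves (a).

For (b), put $x_0=0$ and $x_{m+1}=1$, where $f$ vanishes. The positive differences among $f(x_n)-f(x_{n+1})$, $0\le n\le m$, add up to $\sum_n|f(x_n)|$. Each is less than $x_{n+1}-x_n$, because $\psi$ is increasing.
\end{proof}

\begin{lemma}\label{lem:build}
Suppose $(a_n)_{n\in\Z}$ decays exponentially, $a_{-n}=a_n$, $(-1)^na_n\ge0$ and $\sum|a_n|<1$. Then there are smooth $g_1,\ldots,g_k$ and $\psi$ such that $g$ is centred, $\psi-\id$ has as many sign changes as $(a_n)$, and
$$\|\psi-\id\|=\max_n|a_n|,\qquad \|P_g\psi-\id\|=\frac1k\max_{n\ge0}|a_n+(k-1)a_{n+1}| .$$
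\end{lemma}

\begin{proof}
We first work on the real line. Let $\sigma$ be a non-decreasing $C^\infty$ function on $[0,1]$, equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$. Define
$$F(n+u)=(1-\sigma(u))a_n+\sigma(u)a_{n+1},\qquad n\in\Z,\ 0\le u\le1 .$$
Then $F$ is constant near each integer, $F$ and all its derivatives decay exponentially, and $\int\max(0,-F')=\sum|a_n|<1$.

For $1\le j,l\le k$, put $\nu_j(l)=\operatorname{sign}(l-j)$. Extend this to all integers by $\nu_j(l+1)=\nu_j(l)+1$ for $l\le0$ and for $l\ge k$, and then to $\R$ by linear interpolation. Thus the $k$ paths $\nu_j$ pass the origin one at a time, while the others wait at $-1$ or $1$. If $n$ is the distance of the integer $l$ from $\{1,\ldots,k\}$, then
$$B_l:=\sum_jF(\nu_j(l))=a_n+(k-1)a_{n+1}.$$
Each $\nu_j$ has slope 0 or 1 on $[l,l+1]$. Hence
\begin{equation}\label{eq:interp}
\sum_jF(\nu_j(l+u))=(1-\sigma(u))B_l+\sigma(u)B_{l+1},\qquad 0\le u\le1 .
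\end{equation}
The flat pieces of $\nu_j$ are bounded, finite in number, and at integer heights, near which $F$ is constant. By changing $\nu_j$ only near these pieces, we obtain a $C^\infty$ function $\gamma_j$ with $\gamma_j'>0$ and $F\circ\gamma_j=F\circ\nu_j$. It is a translation near each of $\pm\infty$.

Now choose a $C^\infty$ probability density that exceeds $\max(0,-F')$ everywhere and equals $s^{-2}$ for large $|s|$. The properties of $F$ noted above make this possible. Let $\Lambda$ be its distribution function, so that $\Lambda(s)=-1/s$ near $-\infty$ and $\Lambda(s)=1-1/s$ near $+\infty$. Put
$$f=F\circ\Lambda^{-1},\qquad h_j=\Lambda\circ\gamma_j\circ\Lambda^{-1}.$$
By exponential decay, $f$ and all its derivatives tend to zero at 0 and 1. Also $f'>-1$. Hence $\psi=\id+f$ is a smooth member of $\G$. Near each end point, $h_j$ is a fractional linear map that fixes that point with derivative 1, so $h_j$ is smooth as well. Finally, let $\bar h=k^{-1}\sum h_j$ and $g_j=h_j\circ\bar h^{-1}$. Then $g$ is centred, and \eqref{eq:interp} gives $\|P_gf\|=\|P_hf\|=k^{-1}\max_l|B_l|$.
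\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $f=\psi-\id$. If $g$ exists, then $E\int_0^1f(g(t))\,dt=0$. This is impossible if $f$ has only one sign and is not identically zero.

Conversely, suppose $f$ takes both the values $c$ and $-c$, where $c>0$. It is enough to find a random increasing homeomorphism $\gamma:\R\to(0,1)$ with $Ef(\gamma(s))=0$ for all $s$. Indeed, $\bar\gamma=E\gamma$ is then such a homeomorphism too, and $g=\gamma\circ\bar\gamma^{-1}$, extended to the end points, has the required properties.

Let $X$ be the space of locally absolutely continuous functions $F$ on $\R$ with $F(\pm\infty)=0$ and $\|F\|_X=\int|F'|<\infty$. Let $\mathcal C$ consist of those $F\in X$ that can be written as $F(s)=Ef(\gamma(s))$ for some random $\gamma$. This set is convex. We claim that its closure contains the closed ball of radius $2c$.

A continuous linear functional on $X$ has the form $L(F)=\int bF'$ with $b$ bounded. Since $\int F'=0$, we have $2\|L\|\le\operatorname{ess\,sup}b-\operatorname{ess\,inf}b$. Fix Lebesgue points $s_1<s_2$ of $b$, and $x,\delta\in(0,1)$. Choose increasing homeomorphisms $\Lambda_n:\R\to(0,1)$ converging to $0$, $x$ and $1$ on $(-\infty,s_1)$, $(s_1,s_2)$ and $(s_2,\infty)$, respectively. With $U$ uniform on $[0,1]$, the function $H_n(s)=Ef(\Lambda_n(s+\delta U))$ belongs to $\mathcal C$, and
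$$H_n'(s)=\frac{f(\Lambda_n(s+\delta))-f(\Lambda_n(s))}{\delta}\ \longrightarrow\ \frac{f(x)}{\delta}\left\{I_{(s_1-\delta,s_1)}(s)-I_{(s_2-\delta,s_2)}(s)\right\}$$
boundedly and almost everywhere. The integral of $|H_n'|$ outside $[s_1-2,s_2+2]$ is at most the variation of $f$ on $[0,\Lambda_n(s_1-1)]\cup[\Lambda_n(s_2+1),1]$. This tends to zero, as $f$ is a difference of continuous increasing functions. Hence the convergence also holds in $L^1$. Letting $n\to\infty$ and then $\delta\to0$, we get
$$\sup_{\mathcal C}L\ \ge\ f(x)\{b(s_1)-b(s_2)\}.$$
As $f(x)$ may be $c$ or $-c$, it follows that $\sup_{\mathcal C}L\ge2c\|L\|$. The Hahn--Banach theorem now gives the claim.

We finish with the iteration used in the open mapping theorem. Put $R_0=0$. Given $\|R_{n-1}\|_X\le c$, choose $F_n\in\mathcal C$ so that $R_n=2R_{n-1}-F_n$ has norm at most $c$. Then $\sum_{m=1}^n2^{-m}F_m=-2^{-n}R_n$ tends to zero uniformly. The mixture, with weights $2^{-m}$, of the distributions representing the $F_m$ gives the required $\gamma$.
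\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Write $T_j=h_1^{-1}\circ h_j$.

(a) We extend the argument of \citet{BS}. If $\phi$ and $\tilde\phi$ are solutions, then $f=(\phi-\tilde\phi)\circ h_1$ satisfies $w_1f=-\sum_{j\ge2}w_jf\circ T_j$. If $|f(t)|=\|f\|>0$, this forces $w_1=1/2$ and $f(T_2(t))=-f(t)$. Thus $f(T_2^n(t))=(-1)^nf(t)$ for all $n$. But the iterates $T_2^n(t)$ are monotone and hence convergent, which contradicts the continuity of $f$.

(b) Take $h$ to be the tuple $g$ of Lemma~\ref{lem:wave} below, with $\eps$ small. Then $\phi=\id+\lambda\re F_\eps$ is a smooth solution for every sufficiently small $|\lambda|$.

(c) Let $d=\max_j\|h_j'-1\|$. Since $d<2w_1-1$,
$$\sum_{j\ge2}w_j\|T_j'\|\le(1-w_1)\frac{1+d}{1-d}<w_1 .$$
Hence $v\mapsto w_1^{-1}\{1-\sum_{j\ge2}w_jT_j'\,v\circ T_j\}$ is a contraction of $\{v\in C[0,1]:0\le v\le1/w_1\}$ into itself, and its values are strictly positive functions. Let $v$ be its fixed point and $\chi(t)=\int_0^tv$. Integration gives $\sum_jw_j\chi\circ T_j=\id$, and in particular $\chi(1)=1$. So $\phi=\chi\circ h_1^{-1}$ is a solution.

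(d) No weight exceeds the sum of the others, so the weights are the side lengths of a closed, possibly degenerate, plane polygon. That is, $\sum w_je^{\ii\theta_j}=0$ for some real $\theta_j$. Put
$$h_j(t)=\frac{t}{t+(1-t)e^{\eps\theta_j}},\qquad F(t)=\left(\frac t{1-t}\right)^{\ii/\eps}.$$
For small $\eps>0$ we have $h_j\in\G_{r,\delta}$. The function $F$ is bounded and continuous on $(0,1)$, and $F\circ h_j^{-1}=e^{\ii\theta_j}F$. A solution $\phi$ would give
$$\int_0^1F(t)\,dt=\sum_jw_j\int F\,d(\phi\circ h_j)=\sum_jw_je^{\ii\theta_j}\int F\,d\phi=0 .$$
But the left side is a beta integral, equal to $|\Gamma(1+\ii/\eps)|^2>0$.
\end{proof}

\begin{lemma}\label{lem:wave}
Suppose $w_1<1/2$. For $c,\eps>0$, define
$$S(y)=4c-\frac{c+\ii}{y}-\frac{c-\ii}{1-y},\qquad F_\eps(y)=e^{S(y)/\eps},\qquad 0<y<1,$$
and put $F_\eps=0$ elsewhere. There is a $c>0$ such that, for all sufficiently small $\eps$, there are real analytic $g_1,\ldots,g_k\in\G$ with
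$$\sum_jw_jg_j=\id,\qquad \sum_jw_jF_\eps\circ g_j=0 .$$
Moreover $F_\eps\in C^\infty(\R)$, $F_\eps(1/2)=1$, and for each $r$ we have $\|g_j-\id\|_r\le C\eps$ and $\|F_\eps\|_r\le C\eps^{-r}$.
\end{lemma}

\begin{proof}
With $z=1/\{y(1-y)\}\ge4$, we have $\re S=-c(z-4)$ and $|S^{(m)}|\le Cz^{2m}$ for $m\ge1$. Therefore $|F_\eps^{(r)}|\le C\eps^{-r}z^{2r}e^{-c(z-4)}$ for $\eps\le1$. Together with $S(1/2)=0$, this proves the statements on $F_\eps$.

Let $p(t)=(1-t)^2/\{t^2+(1-t)^2\}$ and $v(t)=t^2p(t)=(1-t)^2(1-p(t))$. We seek $g_j(t)=t+\eps v(t)x_j(t)$. A direct calculation gives $\{S(t+\eps vx)-S(t)\}/\eps=Z(x)$, where
$$Z(x)=Z(x;t,c,\eps)=\frac{(\ii+c)\,p\,x}{1+\eps t p\,x}+\frac{(\ii-c)(1-p)\,x}{1-\eps(1-t)(1-p)\,x}.$$
So it is enough to solve the three real equations
\begin{equation}\label{eq:system}
\sum_jw_jx_j=0,\qquad \sum_jw_je^{Z(x_j)}=0 .
\end{equation}
For bounded $x$ and small $|\eps|$, the function $Z$ is analytic in all its arguments, including at $t=0$, $t=1$ and $\eps=0$. When $c=\eps=0$, it equals $\ii x$ for every $t$.

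Each weight is less than the sum of the others, so the weights are the side lengths of a closed plane polygon not contained in a line. Hence there are $\theta_j$ with $\sum w_je^{\ii\theta_j}=0$ and with at least three distinct values of $e^{\ii\theta_j}$. After adding a constant to the $\theta_j$, we also have $\sum w_j\theta_j=0$. Thus $x=\theta$ solves \eqref{eq:system} at $c=\eps=0$. The Jacobian there has rows $(w_j)$, $(-w_j\sin\theta_j)$ and $(w_j\cos\theta_j)$. Its rank is 3, since three distinct points of a circle are not collinear.

Choose three columns with non-zero determinant, and fix the other $x_j$ at $\theta_j$. The implicit function theorem, with its local uniqueness and the compactness of $[0,1]$, gives analytic solutions $x_j(t,c,\eps)$ for $t\in[0,1]$ and all small $|c|$ and $|\eps|$. Fix such a $c>0$. Then $\|g_j-\id\|_r\le C\eps$. As $v(0)=v(1)=0$, we have $g_j\in\G$ for small $\eps$.
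\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothrule}]
We use the notation of the preceding proof, with $w_j=1/k$. Put $W_j(y,\tilde y)=\int_0^1\partial_jM(y+s(\tilde y-y))\,ds$, so that
$$M(\tilde y)-M(y)=\sum_jW_j(y,\tilde y)(\tilde y_j-y_j).$$
Let $\mathbf t=(t,\ldots,t)$. By symmetry, $W_j(\mathbf t,\mathbf t)=1/k$. With $y_j=t+\eps v(t)x_j$, replace \eqref{eq:system} by
\begin{equation}\label{eq:system2}
\sum_jW_j(\mathbf t,y)\,x_j=0,\qquad \sum_jW_j(y,\tilde y)\,e^{Z(x_j)}=0 .
\end{equation}
First take $\tilde y=y$. The system is infinitely differentiable in all its variables and agrees with \eqref{eq:system} at $c=\eps=0$. As before, for small $c$ and $\eps$ it has a $C^\infty$ solution $x(t,c,\eps)$, along which the chosen Jacobian determinant does not vanish.

Fix such $c,\eps>0$, small enough that the resulting $y_j$ are smooth members of $\G_{r,\delta/2}$. Then $f=\re F_\eps$ is a fixed $C^\infty$ function. Now take $\tilde y_j=y_j+\lambda f(y_j)$. A second application of the implicit function theorem solves \eqref{eq:system2} for small $\lambda>0$. Put $g_j=y_j$ and $\psi=\id+\lambda f$. These are smooth members of $\G_{r,\delta}$ if $\lambda$ is small. The first equation gives $M(y)=t$. The second gives, for $0<t<1$,
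$$M(\tilde y)-M(y)=\lambda\re\Big\{F_\eps(t)\sum_jW_j(y,\tilde y)e^{Z(x_j)}\Big\}=0 .$$
The end points follow by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We begin with the upper bounds. For $h\in\G_{r,\eps}^k$, let $Qf=f-P_hf$. The identity
$$f\circ h_j-f=(h_j-\id)\int_0^1f'\circ(\id+s(h_j-\id))\,ds$$
shows that
\begin{equation}\label{eq:gain}
\|Qf\|_{m-1}\le C\eps\|f\|_m,\qquad 1\le m\le r .
\end{equation}
Suppose $h$ and $\psi\circ h$ are centred members of $\G_{r,\eps}^k$. Then $f=\psi-\id=(\psi\circ h_1-h_1)\circ h_1^{-1}$ satisfies $\|f\|_r\le C\eps$ and $f=Qf$. Hence $\|f\|=\|Q^rf\|\le C\eps^{r+1}$, which bounds $A_r(\eps)$.

For any $h\in\G_{r,\eps}^k$, we have $\|Q\,\id\|_r\le\eps$. By \eqref{eq:gain}, $\|Q^m\id\|_{r+1-m}\le C\eps^m$ for $1\le m\le r+1$, and these functions vanish at 0 and 1. Therefore $\phi=\sum_{m=0}^rQ^m\id$ belongs to $\G$ for small $\eps$. Since $P_h\phi-\id=-Q^{r+1}\id$, this bounds $D_r(\eps)$.

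For the lower bounds, take $g$ and $F_\eps$ from Lemma~\ref{lem:wave} with equal weights. If $\psi=\id+\eps^{r+1}\re F_\eps$, then $g$ and $\psi\circ g$ are centred members of $\G_{r,C\eps}^k$. Hence $A_r(C\eps)\ge\eps^{r+1}$.

Next, $\re S$ has a unique, non-degenerate maximum at $1/2$, where $S'\ne0$. By Laplace's method, $\int|F_\eps'|$ and $\int|F_\eps'|^2$ have exact orders $\eps^{-1/2}$ and $\eps^{-3/2}$. So one of the real and imaginary parts of $F_\eps$, say $f$, satisfies
$$\int (f')^2\ \ge\ (C\eps)^{-1}\int|f'|>0.$$
Put $\rho=\id\pm\eps^{r+2}f'$. Then $\int f\,d\rho=\int f\mp\eps^{r+2}\int(f')^2$, and we choose the sign so that $|\int f\,d\rho|\ge\eps^{r+2}\int(f')^2$. The functions $h_j=g_j^{-1}\circ\rho^{-1}$ belong to $\G_{r,C\eps}$. For any $\phi\in\G$, the function $\chi=k^{-1}\sum\phi\circ g_j^{-1}$ satisfies $P_h\phi=\chi\circ\rho^{-1}$ and $\int f\,d\chi=\int P_gf\,d\phi=0$. Integration by parts gives
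$$\|P_h\phi-\id\|=\|\chi-\rho\|\ge\frac{|\int f'(\chi-\rho)|}{\int|f'|}=\frac{|\int f\,d\rho|}{\int|f'|}\ge\frac{\eps^{r+1}}{C}.$$
Rescaling $\eps$ by a constant completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:condition}]
Let $f=\psi-\id$ and $A=\|f\|=|f(x_0)|$. With $K_{-1}=0$, we have $K_m=k+(k-1)K_{m-1}$ for $m\ge0$.

(a) If $A>K_n\eta$, Lemma~\ref{lem:alternate}(a) gives points $x_{-n-1}<\cdots<x_{n+1}$ at which $f$ alternates in sign and $|f(x_m)|>K_{n-|m|}\eta$. This means $2n+2$ sign changes, a contradiction.

For equality, apply Lemma~\ref{lem:build} with $a_m=(-1)^mK_{n-|m|}\eta$ for $|m|\le n$ and $a_m=0$ otherwise. Then $|a_m+(k-1)a_{m+1}|=k\eta$ for $0\le m\le n$, and $\sum|a_m|<1$ if $\eta$ is small. For $k\ge3$, the inequality $K_{n-m}\le(k-1)^{-m}K_n$ gives $\sum|a_m|<K_n\eta\,k/(k-2)$. So we may take $K_n\eta=1-2/k$.

(b) By Theorem~\ref{thm:main}(a), we may assume $\eta>0$. Lemma~\ref{lem:alternate}(a) gives alternating points with $|f(x_m)|\ge A-2|m|\eta$ for as long as the right side is positive. By part (b) of that lemma,
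$$1\ge\sum_{m\in\Z}(A-2|m|\eta)_+\ge2\int_0^\infty(A-2s\eta)_+\,ds=\frac{A^2}{2\eta}.$$
The second inequality holds because the trapezoidal rule overestimates the integral of a convex function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Let $p(t,\xi)=k^{-1}\sum_je^{\ii u_j(t)\xi}$. We first find $t_1\in(0,1)$ and a real $\xi_1$ at which
\begin{equation}\label{eq:bracket}
p=0,\qquad \partial_\xi p\ne0,\qquad \im(\partial_tp/\partial_\xi p)<0 .
\end{equation}
Put $a_j=u_j(t_0)$, $b_j=u_j'(t_0)$ and $V=\{x\in\R^k:\sum x_j=0\}$. Let $z=(z_1,\ldots,z_k)$ list the $k$th roots of unity. Since $k\ge3$ and A2 holds, $\re z\wedge\im z$ and $a\wedge b$ are non-zero elements of $\bigwedge^2V$. The permutations of the coordinates act irreducibly on this space \citep[Proposition~3.12]{FuHa}. Hence the $z_j$ can be reordered so that these two elements are not orthogonal. This says that $\sum a_jz_j$ and $\sum b_jz_j$ are linearly independent over $\R$. After conjugating and rotating $z$ if necessary, we have
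$$\sum z_j=0,\qquad \prod z_j=1,\qquad \im\frac{\sum b_jz_j}{\sum a_jz_j}<0 .$$

By A1 and Kronecker's theorem, there are real $\omega_n\to\infty$ with $e^{\ii a_j\omega_n}\to z_j$ for $j<k$. The same holds for $j=k$, since $\sum a_j=0$ and $\prod z_j=1$. Therefore
$$p(t_0+\tau/\omega_n,\ \omega_n+s)\ \longrightarrow\ \frac1k\sum_jz_je^{\ii(b_j\tau+a_js)}$$
in $C^1$ on compact sets of $(\tau,s)\in\R^2$. The limit, regarded as a map into $\R^2$, has a non-degenerate zero at the origin. For large $n$ the left side has a zero close to the origin, and that zero gives \eqref{eq:bracket}.

Since $p$ is holomorphic in $\xi$, there is a complex valued $C^\infty$ function $\xi(t)$ near $t_1$ with $\xi(t_1)=\xi_1$ and $p(t,\xi(t))=0$. By \eqref{eq:bracket}, $\im\xi'(t_1)>0$. Let $\Phi(t)=\int_{t_1}^t\xi$. On a small open interval $J$ around $t_1$, we have $\im\Phi(t)\ge(t-t_1)^2/C$ and $\partial_\xi p(t,\xi(t))\ne0$. For $\alpha\in C^\infty(J)$,
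$$e^{-\ii\Phi(t)/\eps}P_g(\alpha e^{\ii\Phi/\eps})(t)=\frac1k\sum_j\alpha(t+\eps u_j)\exp\Big\{\ii u_j\int_0^1\xi(t+s\eps u_j)\,ds\Big\},$$
where $u_j=u_j(t)$. The right side is $C^\infty$ in $(t,\eps)$ and vanishes at $\eps=0$. Its Taylor expansion in $\eps$, which is uniform on compact subsets of $J$, is $\sum_{m\ge1}\eps^mL_m\alpha$. Here the $L_m$ are linear differential operators with $C^\infty$ coefficients, and $L_1$ has order one and non-vanishing leading coefficient $-\ii\,\partial_\xi p(t,\xi(t))$. We can therefore solve successively the linear equations
$$L_1\alpha_m=-\sum_{l=0}^{m-1}L_{m+1-l}\,\alpha_l,\qquad m=0,\ldots,N,$$
with $\alpha_0(t_1)=1$ and $\alpha_m(t_1)=0$ for $m\ge1$.

Let $\chi\in C^\infty$ have compact support in $J$ and equal 1 near $t_1$, and put
$$f=\re\Big\{\chi\,e^{\ii\Phi/\eps}\sum_{m=0}^N\eps^m\alpha_m\Big\}.$$
Then $f(t_1)=1$ and $\|f'\|\le C_0/\eps$ for a constant $C_0$. In a small fixed neighbourhood of $t_1$, the expansion gives $|P_gf|\le C\eps^N$. Outside it, every $f\circ g_j$ is exponentially small in $1/\eps$. Thus $\psi=\id+\eps f/(2C_0)$ has the stated properties.
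\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Monotonicity and translation equivariance give
\begin{equation}\label{eq:lip}
M(y)-M(x)\le\max_j(y_j-x_j).
\end{equation}
In particular $M$ is continuous, and the minimum in (a) is attained. Call it $d$.

(a) The difference $h_{(j)}^{-1}(h_{(l)}(t))-t$ lies in $[0,1]$ for $j<l$, is zero for $j=l$, and lies in $[-1,0]$ for $j>l$. For the stated $\phi$, which belongs to $\G$, it follows that
$$t-1+a_l\le\phi(h_{(l)}(t))\le t+a_{l-1},\qquad l=1,\ldots,k .$$
Applying $M$ gives $\|M(\phi\circ h)-\id\|\le d$.

Conversely, let $0<\delta<1/2$, choose $T\in\G$ with $T(\delta)=1-\delta$, and let $h_j$ be the iterate $T^{j-1}$. Given $\phi\in\G$, the numbers $a_j=\phi(T^j(\delta))$, $1\le j\le k-1$, are increasing. At $t=\delta$ and $t=1-\delta$ we have
$$M(\phi\circ h)(\delta)\ge M(0,a_1,\ldots,a_{k-1}),\qquad M(\phi\circ h)(1-\delta)\le M(a_1,\ldots,a_{k-1},1).$$
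Hence the violation is at least $d-\delta$. Now let $\delta\to0$.

(b) If $d=0$, a minimizer has $M(a_0,\ldots,a_{k-1})=0$ and $M(a_1,\ldots,a_k)=1$. By \eqref{eq:lip}, there is an $l$ with $a_{l-1}=0$ and $a_l=1$. For $0\le x_1\le\cdots\le x_k\le1$ we then have
$$x_l-1+a_j\le x_j\le x_l+a_{j-1},\qquad j=1,\ldots,k .$$
Applying $M$ gives $M(x)=x_l$. Conversely, if $M$ is the $l$th order statistic, then $M(\phi\circ h)=\phi\circ h_{(l)}$, and $\phi=h_{(l)}^{-1}$ is the only solution.

(c) For the mean, the two terms in the maximum always add up to $1-1/k$. They are equal when $a_j=j/k$. The corresponding $\phi$ is \eqref{eq:structural}, because the numbers $h_{(j)}^{-1}(y)$ are the $h_j^{-1}(y)$ arranged in decreasing order.

(d) Let $k=2m$. If $m$ arguments equal $x$ and the other $m$ equal $y$, the symmetries of $M$ force its value to be $(x+y)/2$. By monotonicity, $M(a_0,\ldots,a_{k-1})\ge a_m/2$ and $1-M(a_1,\ldots,a_k)\ge(1-a_m)/2$. One of these is at least $1/4$.
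\end{proof}

\end{document}
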